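# SHARP CONVERGENCE EXPONENTS OF THE AUGMENTED LAGRANGIAN METHOD FOR TOTAL VARIATION RESTORATION WITH SUBANALYTIC FIDELITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang and Tai proved the convergence of an augmented Lagrangian method for total variation (TV) restoration with a convex fidelity. With one inner sweep, the general theory bounds the residual and the objective error of the $k$-th iterate by $o(k^{-1/2})$. We improve both bounds to $o(k^{-1})$ and show that the iterates have finite length. We keep their null space and saddle-point hypotheses, and assume that the subdifferential of the fidelity has a subanalytic graph. The result holds for every fixed number of inner sweeps and all penalty parameters. It covers isotropic TV with the $L^1$ and Kullback-Leibler (KL) fidelities, without uniqueness or strict complementarity. If the optimality system has an error bound with exponent $\theta\in(0,1)$ at the limit, the rate is $k^{-1/(1-\theta)}$ up to a power of $\log k$. This doubles the known exponent. The constants depend on the problem and the starting point. Examples show that the new exponent is optimal in this class of fidelities, and that subanalyticity cannot be dropped.

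## 1. Introduction

Total variation regularization [19] is a standard way to restore an image while keeping its edges. The fidelity term is chosen according to the noise. The $L^1$ norm is used for impulsive noise [18], and the KL divergence for Poisson noise [14]. Wu, Zhang and Tai [21] treated these models, and general convex fidelities, by an augmented Lagrangian method in which $L$ sweeps of alternating minimization precede each multiplier update. Their main results [21, Theorems 4.2 and 4.3] concern $L=\infty$ and $L=1$. If a saddle-point exists, the constraint residuals tend to zero and the objective values tend to the minimum. The images converge if the minimizer is unique. No rate is given.

For $L=1$, the choice made in practice, the method is the alternating direction method of multipliers, an instance of Douglas-Rachford splitting [9]. Three kinds of rates are known for its last iterate.

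First, for general convex problems the residual and the objective error are $o(k^{-1/2})$; see He and Yuan [12] and Davis and Yin [7]. Lower bounds come from infinite dimensional problems [7], or from problems which change with the number of iterations [6]. A residual of order $1/k$ can be obtained by changing the iteration, for instance by anchoring [17].

Second, local linear convergence is known under polyhedral structure or under nondegeneracy conditions at the limit [1, 11, 16]. Isotropic TV is not polyhedral, and linear convergence can fail for the TV-KL model; see Example 5.2.

Third, suppose that the distance to the solution set is bounded by a multiple of the $\theta$-th power of the residual, where $0<\theta<1$. For semialgebraic problems this is always true locally, with some $\theta$. The results of Li and Mordukhovich [15] and of Borwein, Li and Tam [5], which are the closest to ours, then give

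$$\text{distance to the limit}=O\big(k^{-\frac{\theta}{2(1-\theta)}}\big),\qquad \text{residual}=O\big(k^{-\frac{1}{2(1-\theta)}}\big).\tag{1}$$

The second bound follows from the first and the monotonicity of the residual. For small $\theta$ it is hardly better than $k^{-1/2}$. For descent methods the Łojasiewicz gradient inequality gives better rates and finite length [2, 13]. That argument does not apply to a primal-dual iteration, which may rotate around its limit.

In this paper we prove that both exponents in (1) can be doubled, up to logarithmic factors, when the subdifferential of the fidelity has a subanalytic graph (Theorem 4.4). As in [21], we assume that a saddle-point exists and that the blur does not annihilate constant images. In particular the residual and the objective error are $o(1/k)$, however small $\theta$ is, and the iterates have finite length. The algorithm is not modified. The theorem holds for every fixed finite $L$, and to our knowledge it is new already for $L=1$. The main tool is an inequality for three points of a subanalytic monotone set (Lemma 4.2). It expresses that such a set cannot rotate arbitrarily slowly without also contracting. The same proof applies to every subanalytic averaged map of $\mathbb R^n$ with a fixed point.

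Section 2 fixes the notation, and Section 3 describes the model. Section 4 contains the algorithm and its analysis. Section 5 gives applications and the examples of sharpness, and Section 6 concludes.

## 2. Notation

Images are elements of $V=\mathbb R^{N\times N}$, $N\ge2$, and $Q=V\times V$. Both spaces carry the Euclidean inner product $(\cdot,\cdot)$. With periodic indices,

$$(\nabla u)_{i,j}=(u_{i,j+1}-u_{i,j},\ u_{i+1,j}-u_{i,j}),\qquad \operatorname{div}=-\nabla^*.$$

For $p\in Q$ let $R(p)=\sum_{i,j}|p_{i,j}|$, where $|\cdot|$ is the Euclidean norm of $\mathbb R^2$. We write $\operatorname{prox}_G(y)$ for the minimizer of $G+\frac12\|\cdot-y\|^2$. A set $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $\langle s-s',g-g'\rangle\ge0$ for all $(s,g),(s',g')\in\mathcal M$. The letter $C$ denotes constants which do not depend on iteration indices.

We use the following facts on subanalytic sets [4, 8]. For brevity, globally subanalytic sets, and maps with such a graph, are called *definable*.

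- **(S1)** Semialgebraic sets and bounded subanalytic subsets of $\mathbb R^n$ are definable. Sets formed from definable sets by finitely many Boolean operations, products and projections are definable. A definable family of nonempty sets has a definable selection.
- **(S2)** For small $t>0$, a definable map $\phi:(0,1)\to\mathbb R^n$ either vanishes identically or equals $t^\sigma\Phi(t^{1/m})$. Here $\sigma\in\mathbb Q$, $m\in\mathbb N$, and $\Phi$ is analytic near $0$ with $\Phi(0)\neq0$. We call $\sigma$ the *order* of $\phi$.
- **(S3)** Let $\phi_1,\phi_2$ be continuous definable functions on a compact set, and let $\phi_1$ vanish wherever $\phi_2$ does. Then $|\phi_1|\le C|\phi_2|^\theta$ for some $\theta>0$.

Put $\dot\phi(t)=t\phi'(t)$. By (S2), as $t\to0$ and uniformly for $|h|\le\frac12$,

$$\dot\phi=O(\|\phi\|),\qquad \phi((1+h)t)=\phi(t)+h\dot\phi(t)+O(h^2\|\phi(t)\|).\tag{2}$$

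Moreover, if $a$ is a positive definable function of order $\sigma$, then

$$\phi=O(a)\quad\Longrightarrow\quad\dot\phi=\sigma\phi+o(a).\tag{3}$$

Indeed, either $\phi$ has order $\sigma$, or both $\phi$ and $\dot\phi$ are $o(a)$.

## 3. The restoration model and its saddle-points

Given a linear blur operator $K:V\to V$ and a fidelity $F$, the model is

$$\min_{u\in V}\{E(u)=R(\nabla u)+F(Ku)\}.$$

Following [21], introduce $p=\nabla u$ and $z=Ku$, fix $r_p,r_z>0$, and set

$$\begin{aligned}\mathscr L(u,p,z;\lambda_p,\lambda_z)={}&R(p)+F(z)+(\lambda_p,p-\nabla u)+(\lambda_z,z-Ku)\\&+\frac{r_p}2\|p-\nabla u\|^2+\frac{r_z}2\|z-Ku\|^2 .\end{aligned}$$

Our assumptions are as follows.

- **Assumption 1.** $\operatorname{null}(\nabla)\cap\operatorname{null}(K)=\{0\}$.
- **Assumption 2.** $F$ is proper, convex and lower semicontinuous.
- **Assumption 3.** The set $\Sigma$ of saddle-points of $\mathscr L$ is nonempty.
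- **Assumption 4.** The graph of $\partial F$ is a subanalytic subset of $V\times V$.

The first three are also used in [21]. We do not need $F$ to be coercive, or continuous on its domain. Assumption 4 holds for all three fidelities listed in [21]; see Section 5.1.

For $X=(u,p,z;\lambda_p,\lambda_z)$ define

$$\Gamma=\{X:-\lambda_p\in\partial R(p),\ -\lambda_z\in\partial F(z)\},$$

$$\rho(X)=\|p-\nabla u\|+\|z-Ku\|+\|\operatorname{div}\lambda_p-K^*\lambda_z\|.$$

The optimality conditions for a saddle-point say that $\Sigma=\{X\in\Gamma:\rho(X)=0\}$. We call $\rho$ the *residual*.

**Lemma 3.1.** *Under Assumptions 2–4, for each $X^*\in\Sigma$ there is $\theta\in(0,1)$ such that*

$$\operatorname{dist}(X,\Sigma)\le C\rho(X)^\theta\quad\text{for all }X\in\Gamma\text{ near }X^*.\tag{4}$$

*Proof.* The relation $\xi\in\partial R(p)$ means that $|\xi_{i,j}|\le1$ and $\xi_{i,j}\cdot p_{i,j}=|p_{i,j}|$ for all $i,j$. It is semialgebraic, so $\Gamma$ is closed and subanalytic. Let $B$ be a closed ball centered at $X^*$, and apply (S3) on $\Gamma\cap B$ to $\operatorname{dist}(\cdot,\Sigma\cap B)$ and $\rho$. Since $\rho$ is bounded on $B$, the exponent may be decreased to be less than one. $\square$

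## 4. The augmented Lagrangian method and its rate

### 4.1. The iterative algorithm

Fix an integer $L\ge1$. The following combines Algorithms 4.1 and 4.2 of [21], where all initial values are zero.

**Algorithm 4.1.** Choose $p^{-1},z^{-1},\lambda_p^0,\lambda_z^0$. For $k=0,1,2,\dots$:

1. Start from $(p^{k-1},z^{k-1})$ and perform $L$ sweeps. Each sweep minimizes $\mathscr L(\cdot\,;\lambda_p^k,\lambda_z^k)$ first in $u$ and then in $(p,z)$. Call the result $(u^k,p^k,z^k)$.
2. Set $\lambda_p^{k+1}=\lambda_p^k+r_p(p^k-\nabla u^k)$ and $\lambda_z^{k+1}=\lambda_z^k+r_z(z^k-Ku^k)$.

We write $X^k=(u^k,p^k,z^k;\lambda_p^{k+1},\lambda_z^{k+1})$.

To remove the penalty parameters, equip $H=Q\times V$ with the inner product

$$\langle(p,z),(p',z')\rangle=r_p(p,p')+r_z(z,z').$$

Norms, projections, subgradients and proximal maps in $H$ refer to this product. Put

$$y=(p,z),\quad G(y)=R(p)+F(z),\quad Au=(\nabla u,Ku),\quad\mu=(\lambda_p/r_p,\lambda_z/r_z).$$

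Then $\mathscr L=G(y)+\langle\mu,y-Au\rangle+\frac12\|y-Au\|^2$, and $A$ is injective by Assumption 1. Let $P$ and $P^\perp$ be the orthogonal projections onto $S=\operatorname{range}(A)$ and $S^\perp$. The condition $X\in\Gamma$ means $-\mu\in\partial G(y)$, and $\rho(X)$ is equivalent to $\|y-Au\|+\|P\mu\|$.

With $y^{k,0}=y^{k-1}$, the $l$-th sweep of iteration $k$ is

$$Au^{k,l}=P(y^{k,l-1}+\mu^k),\qquad y^{k,l}=\operatorname{prox}_G(Au^{k,l}-\mu^k).$$

Define

$$x^{k,l}=Py^{k,l},\quad q^{k,l}=P^\perp y^{k,l},\quad d^{k,l}=x^{k,l}-x^{k,l-1},\quad w^k=-P^\perp\mu^{k+1},$$

and omit the index $l$ when $l=L$. The algorithm becomes

$$y^{k,l}=\operatorname{prox}_G(x^{k,l-1}+w^{k-1}),\qquad w^k=w^{k-1}-q^k.\tag{5}$$

The other variables are recovered, for $k\geq1$, from

$$\mu^{k+1}=d^k-w^k,\qquad Au^k=x^k-d^k+d^{k-1}.\tag{6}$$

The optimality condition in (5) is

$$w^{k-1}-q^{k,l}-d^{k,l}\in\partial G(y^{k,l}),\qquad 1\le l\le L.\tag{7}$$

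For $l=L$ it reads $w^k-d^k\in\partial G(y^k)$, so $X^k\in\Gamma$.

Finally we introduce a scaled form of Spingarn's partial inverse [20]:

$$\mathcal M=\Big\{\Big(\frac{x}{\sqrt L}+w,\ q-\sqrt L\,d\Big):\ x,d\in S,\ \ w,q\in S^\perp,\ \ w-d\in\partial G(x+q)\Big\}.$$

This is the image of the graph of $\partial G$ under a linear isomorphism. It is therefore closed, and it is subanalytic under Assumption 4. It is monotone because the identity

$$\langle x/\sqrt L+w,\ q-\sqrt Ld\rangle=\langle x+q,\ w-d\rangle$$

also holds for differences of points. The linear map $X\mapsto Py/\sqrt L-P^\perp\mu$ sends $\Sigma$ onto $\mathcal Z=\{s:(s,0)\in\mathcal M\}$. We set

$$s^k=\frac{x^k}{\sqrt L}+w^k,\qquad g^k=q^k-\sqrt L\,d^k,\qquad v_k=\|g^k\|,\qquad e^k=s^k-s^{k-1}+g^k.$$

Then $(s^k,g^k)\in\mathcal M$. For $L=1$ we have $e^k=0$.

### 4.2. Convergence analysis

The following preparatory theorem does not use Assumption 4. For $L=1$ it is known [7, 9, 12]. For larger $L$ we view the sweeps as proximal gradient steps, as in [10], and use the basic inequality for such steps from [3].

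**Theorem 4.1.** *Let Assumptions 1–3 hold. For all $k\ge1$ and $s^*\in\mathcal Z$,*

$$\|e^k\|^2+\|g^k-g^{k-1}\|^2\le5L\,(v_{k-1}^2-v_k^2),\tag{8}$$

$$\|s^k-s^*\|^2+v_k^2/L\le\|s^{k-1}-s^*\|^2.\tag{9}$$

*The sequence $X^k$ converges to a saddle-point, $v_k=o(k^{-1/2})$, and*

$$\rho(X^k)+|R(p^k)+F(z^k)-\min E|+\|X^{k+1}-X^k\|\le Cv_{k-1}.\tag{10}$$

*Proof.* Fix $k\geq1$. Write $y_l,x_l,q_l,d_l$ for the variables of sweep $l$, and put $w=w^{k-1}$ and $d_0=d^{k-1}$. By (7), the vectors $\xi_0=w-d_0$ and $\xi_l=w-q_l-d_l$, $l\geq1$, satisfy $\xi_l\in\partial G(y_l)$. Add the inequalities

$$G(y_{l-1})\ge G(y_l)+\langle\xi_l,y_{l-1}-y_l\rangle\quad(1\le l\le L),\qquad G(y_L)\ge G(y_0)+\langle\xi_0,y_L-y_0\rangle.$$

The result is $\sum_{l=1}^L[\langle q_l,q_l-q_{l-1}\rangle+\langle d_l-d_0,d_l\rangle]\le0$, that is,

$$\Delta:=\sum_{l=1}^L\big(\|q_l-q_{l-1}\|^2+\|d_l-d_0\|^2\big)\le\|q_0\|^2-\|q_L\|^2+\sum_{l=1}^L\big(\|d_0\|^2-\|d_l\|^2\big).$$

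The map $x\mapsto P\operatorname{prox}_G(x+w)$ is nonexpansive, so $\|d_L\|\le\|d_l\|$ for $l\ge1$. Hence $\Delta\le v_{k-1}^2-v_k^2$. Also

$$\|g^k-g^{k-1}\|^2=\|q_L-q_0\|^2+L\|d_L-d_0\|^2\le L\Delta,$$

$$\|e^k\|^2=\frac1L\Big\|\sum_{l=1}^L(d_l-d_L)\Big\|^2\le\sum_{l=1}^L\|d_l-d_L\|^2\le4L\Delta .$$

This proves (8).

Next let $s^*=x^*/\sqrt L+w^*\in\mathcal Z$, so that $w^*\in\partial G(x^*)$. For $y=x+q$ with $x\in S$ and $q\in S^\perp$, put

$$\Lambda(y)=G(y)-G(x^*)-\langle w,q\rangle+\tfrac12\|q\|^2.$$

By (7), for $1\le l\le L$,

$$\Lambda(y)\ge\Lambda(y_l)+\tfrac12\|q-q_l\|^2-\langle d_l,x-x_l\rangle.\tag{11}$$

Taking $y=y_{l-1}$ shows that $\Lambda(y_l)$ is nonincreasing in $l$. Since $G(y_L)-G(x^*)\ge\langle w^*,q_L\rangle$, we get

$$2\Lambda(y_l)\ge2\Lambda(y_L)\ge\|w^k-w^*\|^2-\|w^{k-1}-w^*\|^2.$$

Taking $y=x^*$ in (11) gives

$$2\Lambda(y_l)+\|q_l\|^2+\|d_l\|^2\le\|x_{l-1}-x^*\|^2-\|x_l-x^*\|^2.$$

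Average over $l$ and use $\sum_l(\|q_l\|^2+\|d_l\|^2)\ge v_k^2$. This proves (9).

By (8) and (9), $v_k$ is nonincreasing and square summable, so $v_k=o(k^{-1/2})$. The sequence $s^k$ is bounded, and its cluster points lie in $\mathcal Z$ because $\mathcal M$ is closed. By (9) it converges to one of them, which we now call $s^*$. By (6), $X^k$ is a fixed linear function of $(s^k,g^k,g^{k-1})$. Thus it converges, and $\rho(X^k)\le Cv_{k-1}$, so the limit lies in $\Sigma$. Since $\|s^{k+1}-s^k\|\le Cv_k$ by (8), we also have $\|X^{k+1}-X^k\|\le Cv_{k-1}$.

Finally, $G(x^*)=\min E$ because $w^*\in\partial G(x^*)\cap S^\perp$. The subgradient inequalities at $x^*$ and $y^k$ give

$$\langle w^*,q^k\rangle\le G(y^k)-G(x^*)\le\langle w^k,q^k\rangle-\langle d^k,x^k-x^*\rangle,$$

which completes the proof of (10). $\square$

### 4.3. A three-point inequality

For a skew linear map, all products $\langle s_i-s_j,g_i-g_j\rangle$ vanish, while the mixed product $\langle s_1-s_0,g_2-g_0\rangle$ need not. Thus the mixed product detects rotation. The next lemma bounds it by quantities which are dissipated along the iteration.

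**Lemma 4.2.** *Let $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ be nonempty, monotone and definable. There are $C>0$ and $\gamma\in(0,\frac12]$ with the following property. Let $(s_i,g_i)\in\mathcal M$, $i=0,1,2$, and let $a,b,v>0$ satisfy*

$$\|s_i-s_j\|\le a,\qquad\|s_i\|\le b,\qquad\|g_i\|\le v\le b\qquad\text{for all }i,j.\tag{12}$$

*Put $D=\sum_{i<j}\big(\langle s_i-s_j,g_i-g_j\rangle+\|g_i-g_j\|^2\big)$. Then*

$$|\langle s_1-s_0,g_2-g_0\rangle|\le C\,av\Big(\frac{Db}{a^2v}\Big)^{\gamma}.\tag{13}$$

*Proof.* Write $\bar s_i=s_i-s_0$ and $\bar g_i=g_i-g_0$. For $t>0$, let $\omega(t)$ be the supremum of $|\langle\bar s_1,\bar g_2\rangle|/(av)$ over all data which satisfy (12) and $D\le ta^2v/b$. The function $\omega$ is nondecreasing, takes values in $[0,2]$, and is definable by (S1). It suffices to show that $\omega(t)\to0$ as $t\to0$. For then (S2) and the boundedness of $\omega$ give $\omega(t)\le Ct^\gamma$ for all $t>0$, with some $\gamma\in(0,\frac12]$.

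Suppose instead that $\omega(t)>c>0$ for all $t$. By (S1) there are definable functions $s_i,g_i,a,b,v$ of $t\in(0,1)$, with $(s_i,g_i)\in\mathcal M$, which satisfy (12) and

$$D\le ta^2v/b,\qquad|\langle\bar s_1,\bar g_2\rangle|>c\,av.\tag{14}$$

Since $|\langle\bar s_1,\bar g_2\rangle|\le4bv$, we have $a=O(b)$. Furthermore

$$cv<\|\bar g_2\|\le\sqrt D\le\sqrt t\,a.$$

So the order $\sigma$ of $a$ and the order $\tau$ of $v$ satisfy $\tau>\sigma$.

We now compare points which belong to different values of the parameter. Apply monotonicity to the $i$-th point at $t$ and the $j$-th point at $(1+h)t$. By (2) and (12), uniformly for $|h|\le\frac12$,

$$0\le D+hJ_{ij}+O(h^2bv),\qquad J_{ij}:=\langle s_j-s_i,\dot g_j\rangle+\langle g_j-g_i,\dot s_j\rangle .$$

Choose $h=\pm\sqrt t\,a/b$, which tends to zero. With (14) this yields

$$|J_{ij}|\le D/|h|+O(|h|bv)=O(\sqrt t\,av).$$

By direct expansion and then by (3),

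$$J_{02}-J_{12}+J_{10}=\langle\bar s_1,\dot{\bar g}_2\rangle+\langle\bar g_1,\dot{\bar s}_2\rangle=\tau\langle\bar s_1,\bar g_2\rangle+\sigma\langle\bar g_1,\bar s_2\rangle+o(av).$$

Consequently

$$\tau\langle\bar s_1,\bar g_2\rangle+\sigma\langle\bar g_1,\bar s_2\rangle=o(av).\tag{15}$$

On the other hand,

$$\langle\bar s_1,\bar g_2\rangle+\langle\bar g_1,\bar s_2\rangle=\langle\bar s_1,\bar g_1\rangle+\langle\bar s_2,\bar g_2\rangle-\langle s_1-s_2,g_1-g_2\rangle .$$

The right side has absolute value at most $D=O(tav)$. Subtracting $\sigma$ times this identity from (15) gives $(\tau-\sigma)\langle\bar s_1,\bar g_2\rangle=o(av)$. Since $\tau>\sigma$, this contradicts (14). $\square$

### 4.4. Rate of convergence

We first prove the rate for an abstract sequence. The idea is to compare mean velocities over $1,2,4,\dots,m$ steps. By Lemma 4.2, little speed is lost when the window is doubled. But the mean velocity over $m$ steps is small, because the sequence stays near its limit.

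**Theorem 4.3.** *Let $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ be monotone and subanalytic, and let $(s^k,g^k)\in\mathcal M$ converge to $(s^*,0)$. Put $v_k=\|g^k\|$ and $e^k=s^k-s^{k-1}+g^k$. Suppose that for some $M>0$, some $\theta\in(0,1)$ and all large $k$,*

$$\|e^k\|^2+\|g^k-g^{k-1}\|^2\le M(v_{k-1}^2-v_k^2),\qquad\|s^k-s^*\|\le Mv_k^\theta.\tag{16}$$

*Then $v_k=O\big(k^{-1/(1-\theta)}(\log k)^c\big)$ for some $c\geq0$.*

*Proof.* We may assume that (16) holds from the start and that $s^*=0$. Intersecting $\mathcal M$ with a large ball makes it definable. The sequence $v_k$ is nonincreasing, and we may assume that it is positive. Enlarge $M$ so that $Mv_k^\theta\ge v_k$ for all $k$.

Fix $m=2^\nu$, $\nu\ge1$, and put

$$v=v_m,\qquad b=Mv^\theta,\qquad\eta=\frac b{mv}\ge\frac1m,\qquad M_1=1+\sqrt M.$$

Constants below do not depend on $m$. By (16),

$$\sum_{k>m}\big(\|e^k\|^2+\|g^k-g^{k-1}\|^2\big)\le Mv^2,\tag{17}$$

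and for $k\ge m$ we have $\|s^k\|\le b$, $\|g^k\|\le v$ and $\|s^{k+1}-s^k\|\le M_1v$.

*Step 1. For every $j\ge1$,*

$$\sum_{k\ge m}\big(\langle s^{k+j}-s^k,g^{k+j}-g^k\rangle+\|g^{k+j}-g^k\|^2\big)\le Cj^2v^2.\tag{18}$$

All terms are nonnegative. The squares sum to at most $Mj^2v^2$, by (17) and the triangle inequality in $\ell^2$. For the inner products, put $Y_k=s^{k+j}-s^k$, so that $\|Y_k\|\le M_1jv$. The term $k=m$ is at most $2M_1jv^2$. For $k>m$,

$$g^{k+j}-g^k=Y_{k-1}-Y_k+e^{k+j}-e^k.$$

Since $\langle Y_k,Y_{k-1}-Y_k\rangle\le\frac12(\|Y_{k-1}\|^2-\|Y_k\|^2)$, the first part contributes at most $\frac12M_1^2j^2v^2$ to any partial sum. For $m'>m+j$, a shift of the index gives

$$\sum_{k=m+1}^{m'}\langle Y_k,e^{k+j}-e^k\rangle=-\sum_{k=m+j+1}^{m'}\langle Y_k-Y_{k-j},e^k\rangle+\sum_{k=m'+1}^{m'+j}\langle Y_{k-j},e^k\rangle-\sum_{k=m+1}^{m+j}\langle Y_k,e^k\rangle .$$

The last two sums have $2j$ terms, each at most $Cjv^2$ in absolute value. For the first sum on the right, let

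$$\delta_i=s^{i+1}-2s^i+s^{i-1}=e^{i+1}-e^i-(g^{i+1}-g^i).$$

By (17), $(\delta_i)_{i>m}$ has $\ell^2$ norm at most $3\sqrt Mv$. Since

$$Y_k-Y_{k-j}=\sum_{i,i'=0}^{j-1}\delta_{k+i-i'},$$

the sequence $(Y_k-Y_{k-j})_{k>m+j}$ has $\ell^2$ norm at most $3\sqrt Mj^2v$. By the Cauchy-Schwarz inequality, that sum is at most $3Mj^2v^2$ in absolute value. This proves (18).

*Step 2. With $\gamma$ from Lemma 4.2,*

$$v_{2m}^2\le C\nu\,\eta^\gamma v_m^2.\tag{19}$$

This is trivial if $\eta>1$, so let $\eta\le1$. Denote by $\operatorname{Av}$ the average over $k=m,\dots,2m-1$, and define

$$W_j^k=\frac{s^k-s^{k+j}}j=\frac1j\sum_{i=1}^j(g^{k+i}-e^{k+i}).\tag{20}$$

For $1\le i\le2j$, apply Lemma 4.2 to the points with indices $k$, $k+j$, $k+i$. Take $a=2M_1jv$ and the present $b$ and $v$. These indices differ by at most $2j$, so (18) gives $\operatorname{Av}D\le Ca^2/m$. Divide (13) by $j$ and use the concavity of $t^\gamma$ to obtain

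$$\operatorname{Av}|\langle W_j^k,g^{k+i}-g^k\rangle|\le Cv^2\eta^\gamma .$$

By (17), $\|W_j^k\|\le M_1v$ and $\gamma\le\frac12$, we also have

$$\operatorname{Av}|\langle W_j^k,e^{k+i}\rangle|\le Cv^2m^{-1/2}\le Cv^2\eta^\gamma .$$

Take the mean of these estimates over $i\le j$, and again over $i\le2j$. By (20), this bounds $\operatorname{Av}|\langle W_j^k,W_j^k-g^k\rangle|$ and $\operatorname{Av}|\langle W_j^k,W_{2j}^k-g^k\rangle|$. Hence

$$\operatorname{Av}|\langle W_j^k,W_{2j}^k-W_j^k\rangle|\le Cv^2\eta^\gamma.$$

Since $\|W\|^2\le\|W'\|^2-2\langle W,W'-W\rangle$ for all vectors $W,W'$, it follows that

$$\operatorname{Av}\|W_j^k\|^2\le\operatorname{Av}\|W_{2j}^k\|^2+Cv^2\eta^\gamma .$$

Sum over $j=1,2,4,\dots,m/2$ and use $\|W_m^k\|\le2b/m=2\eta v$. This gives $\operatorname{Av}\|W_1^k\|^2\le C\nu\eta^\gamma v^2$. Finally $g^{k+1}=W_1^k+e^{k+1}$, so

$$v_{2m}^2\le\operatorname{Av}\|g^{k+1}\|^2\le2\operatorname{Av}\|W_1^k\|^2+2Mv^2/m,$$

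and (19) follows.

*Step 3.* Put $\beta=1/(1-\theta)$ and $B_\nu=m^\beta v_m$. Then $\eta=MB_\nu^{-1/\beta}$, and (19) becomes

$$B_{\nu+1}^2\le C\nu B_\nu^{-\gamma/\beta}B_\nu^2.$$

Thus there is $C_1$ such that $B_{\nu+1}\le B_\nu$ whenever $B_\nu\ge C_1\nu^{\beta/\gamma}$. In all cases $B_{\nu+1}\le2^\beta B_\nu$. Therefore

$$B_{\nu+1}\le\max\{B_\nu,\ 2^\beta C_1\nu^{\beta/\gamma}\},$$

and $B_\nu=O(\nu^{\beta/\gamma})$. As $v_k$ is nonincreasing, the theorem follows with $c=\beta/\gamma$. $\square$

We can now prove the main result.

**Theorem 4.4.** *Let Assumptions 1–4 hold. Fix an integer $L\ge1$, parameters $r_p,r_z>0$ and any initial values. Then the sequence $X^k$ of Algorithm 4.1 converges to a saddle-point $X^*$. Let $\theta\in(0,1)$ be any exponent for which (4) holds at $X^*$; one exists by Lemma 3.1. Then, for some $c\ge0$,*

$$\begin{cases}\rho(X^k)=O\big(k^{-\frac1{1-\theta}}(\log k)^c\big),\\[2pt] |R(p^k)+F(z^k)-\min E|=O\big(k^{-\frac1{1-\theta}}(\log k)^c\big),\\[2pt] \|X^k-X^*\|=O\big(k^{-\frac\theta{1-\theta}}(\log k)^c\big).\end{cases}\tag{21}$$

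*In particular,*

$$\|p^k-\nabla u^k\|+\|z^k-Ku^k\|+|R(p^k)+F(z^k)-\min E|=o(1/k),\qquad\sum_k\|X^{k+1}-X^k\|<\infty.$$

*If $Ku^*$ is an interior point of $\operatorname{dom}F$, the second bound in (21) also holds for $E(u^k)-\min E$.*

*Proof.* Theorem 4.1 gives $X^k\to X^*$, $(s^k,g^k)\to(s^*,0)$ and the first condition in (16). To check the second, let $\tilde X^k$ be $X^k$ with $u^k$ replaced by the solution of $Au=x^k$. Then $\tilde X^k\in\Gamma$ and $\tilde X^k\to X^*$. By (6),

$$\rho(\tilde X^k)\le C(\|q^k\|+\|d^k\|)\le Cv_k.$$

The linear map $X\mapsto Py/\sqrt L-P^\perp\mu$ sends $\tilde X^k$ to $s^k$ and $\Sigma$ onto $\mathcal Z$. So (4) gives $\operatorname{dist}(s^k,\mathcal Z)\le Cv_k^\theta$ for large $k$. By (9), $\|s^*-s\|\le\|s^k-s\|$ for every $s\in\mathcal Z$. Hence

$$\|s^k-s^*\|\le2\operatorname{dist}(s^k,\mathcal Z)\le Cv_k^\theta .$$

Theorem 4.3 now applies. Together with (10), it gives the first two bounds in (21) and the finite length. The third bound follows from $\|X^k-X^*\|\le C(\|s^k-s^*\|+v_{k-1})$.

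If $Ku^*$ is interior to $\operatorname{dom}F$, then $G$ is Lipschitz near $Au^*$. Thus $|E(u^k)-G(y^k)|\le C\rho(X^k)$ for large $k$. $\square$

The constants in (21) depend on the problem and the initial values, and the proof does not compute them. There is thus no conflict with lower bounds such as [6], where the problem changes with the number of iterations.

## 5. Applications

### 5.1. TV-$L^1$ and TV-KL restoration

Given an observed image $f$ and $\alpha>0$, the two fidelities are

$$F_{L^1}(z)=\alpha\sum_{i,j}|z_{i,j}-f_{i,j}|,\qquad F_{\rm KL}(z)=\alpha\sum_{i,j}(z_{i,j}-f_{i,j}\log z_{i,j}).$$

In the second case all $f_{i,j}$ are positive, and $F_{\rm KL}(z)=+\infty$ unless all $z_{i,j}$ are positive.

**Corollary 5.1.** *Let Assumption 1 hold, and let $F=F_{L^1}$ or $F=F_{\rm KL}$. In the second case assume that $Ku$ has positive entries for some $u$. Then, for any fixed $L$, $r_p$, $r_z$ and initial values, $u^k$ converges to a minimizer of $E$, and there is $\delta>0$ such that*

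$$E(u^k)-\min E=O(k^{-1-\delta}),\qquad\rho(X^k)+\|u^{k+1}-u^k\|=O(k^{-1-\delta}).$$

*Proof.* Both fidelities are convex, lower semicontinuous and coercive, and have open domains. So $E$ has a minimizer $u^*$, and $F$ is continuous at $Ku^*$. The subdifferential chain rule then gives a saddle-point. The graph of $\partial F_{L^1}$ is a finite union of polyhedra. The graph of $\partial F_{\rm KL}$ is

$$\{(z,\xi):z_{i,j}>0,\ z_{i,j}\xi_{i,j}=\alpha(z_{i,j}-f_{i,j})\text{ for all }i,j\}.$$

Both graphs are semialgebraic, so Theorem 4.4 applies. $\square$

The same proof covers the quadratic fidelity. The next example shows that a linear rate cannot be expected in general.

**Example 5.2.** Consider TV-KL with $N=2$, $K=I$, $\alpha=4$ and $f_{i,j}=1+(-1)^j/2$. A saddle-point is

$$u^*=z^*\equiv1,\qquad p^*=0,\qquad(\lambda_p^*)_{i,j}=((-1)^j,0),\qquad(\lambda_z^*)_{i,j}=2(-1)^j.$$

It is the only one. Indeed, strict convexity determines $u^*$, and hence $p^*,z^*,\lambda_z^*$. Summing $\operatorname{div}\lambda_p=\lambda_z^*$ over the column $j=2$ and using $|(\lambda_p)_{i,j}|\le1$ determines $\lambda_p$.

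Replacing $(\lambda_p^*)_{i,j}$ by $((-1)^j\sqrt{1-t^2},\,t)$ gives a point of $\Gamma$ at distance at least $t$ from $\Sigma$, with residual $O(t^2)$. So (4) forces $\theta\le\frac12$. In this range (1) gives neither $o(1/k)$ nor finite length.

Now take $L=1$ and $(\lambda_p^0)_{i,j}=(0,1)$, with all other initial values zero. By symmetry the iterates do not depend on $i$, so the second component of $\nabla u^k$ vanishes. At each pixel $p^k=-|p^k|\lambda_p^{k+1}$, and the multiplier update gives

$$(1+r_p|p^k|)\lambda_p^{k+1}=\lambda_p^k-r_p\nabla u^k.$$

The second component of $\lambda_p^{k+1}$ is therefore $\prod_{l\le k}(1+r_p|p^l|)^{-1}$. It tends to zero by Theorem 4.1. Hence $\sum_k\|p^k-p^*\|=\infty$, and the convergence is not linear.

### 5.2. Averaged maps

A map $T:\mathbb R^n\to\mathbb R^n$ is *averaged* if, for some $\kappa>0$ and all $s,s'$,

$$\|Ts-Ts'\|^2+\kappa\|(s-Ts)-(s'-Ts')\|^2\le\|s-s'\|^2.$$

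If $T$ has a fixed point, its iterates $s^{k+1}=Ts^k$ are well known to converge to a fixed point $s^*$. If its graph is also subanalytic, (S3) gives $\operatorname{dist}(s,\operatorname{Fix}T)\le C\|s-Ts\|^\theta$ near $s^*$, for some $\theta\in(0,1)$.

**Corollary 5.3.** *Let $T$ be averaged, with a subanalytic graph and a fixed point, and let $\theta$ be as above. Then, for some $c\ge0$,*

$$\|s^{k+1}-s^k\|=O\big(k^{-\frac1{1-\theta}}(\log k)^c\big),\qquad\|s^k-s^*\|=O\big(k^{-\frac\theta{1-\theta}}(\log k)^c\big).$$

*Proof.* Let $\mathcal M$ be the graph of the monotone map $I-T$, and let $g^k=s^k-Ts^k$. Then $e^k=g^k-g^{k-1}$, and averagedness gives $\kappa\|g^k-g^{k-1}\|^2\le v_{k-1}^2-v_k^2$. As in Theorem 4.4, $\|s^k-s^*\|\le2\operatorname{dist}(s^k,\operatorname{Fix}T)\le Cv_k^\theta$ for large $k$. Apply Theorem 4.3. $\square$

This includes the proximal point and Douglas-Rachford methods for semialgebraic maximal monotone operators, whenever a fixed point exists.

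### 5.3. Sharpness

Let $K$ replace each pixel by the mean of the image. Take $r_p=r_z=1$ and zero initial values. Let $\mathbf e_0$ be a constant image and $\mathbf e_1$ an image with zero mean, both of unit norm. For a finite, convex and coercive function $\psi$ on $\mathbb R^2$, put

$$F(x\mathbf e_0+q\mathbf e_1+z')=\psi(x,q)+\tfrac12\|z'\|^2,\qquad z'\perp\mathbf e_0,\mathbf e_1.$$

Assumptions 1–3 hold, as do all assumptions of [21].

By induction, every $u$-update is the constant image $K(z+\lambda_z)$. Also $p$, $\lambda_p$ and the $z'$-components of $z$ and $\lambda_z$ stay zero. Write $z^k=x^k\mathbf e_0+q^k\mathbf e_1$ and $w^k=-(\lambda_z^{k+1},\mathbf e_1)$. The algorithm reduces to (5) with $H=\mathbb R^2$, $S=\mathbb R\times\{0\}$ and $G=\psi$. For $L=1$ it is

$$(x^k,q^k)=\operatorname{prox}_\psi(x^{k-1},w^{k-1}),\qquad w^k=w^{k-1}-q^k,\qquad x^{-1}=w^{-1}=0.\tag{22}$$

Note that $\|z^k-Ku^k\|\ge|q^k|$.

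**Theorem 5.4.** *For every rational $\theta\in(0,1)$ there is a problem satisfying Assumptions 1–4 with the following properties, for every $L$. The bound (4) holds at the limit with exponent $\theta$. For large $k$, the three quantities in (21) are at least positive multiples of $k^{-1/(1-\theta)}$, $k^{-1/(1-\theta)}$ and $k^{-\theta/(1-\theta)}$, respectively.*

*Proof.* Take the semialgebraic function

$$\psi(x,q)=\frac{x^2}2+\frac{|q|^{1+\theta}}{1+\theta}-q.$$

Then $\min E=0$, and $x$ stays zero in every sweep, so $L$ plays no role. The numbers $\beta_k=1+w^k$ satisfy

$$\beta_{-1}=1,\qquad\beta_{k-1}-\beta_k=q^k=\beta_k^{1/\theta}>0.$$

Thus $\beta_k\to0$ and $\beta_{k-1}/\beta_k\to1$. By the mean value theorem,

$$\beta_k^{1-1/\theta}-\beta_{k-1}^{1-1/\theta}\to1/\theta-1.$$

So $\beta_k$ has exact order $k^{-\theta/(1-\theta)}$, and $q^k$ has exact order $k^{-1/(1-\theta)}$. The limit is $X^*=(0,0,0;0,\mathbf e_1)$. The lower bounds follow from $\rho(X^k)\ge q^k$, $F(z^k)/q^k\to-1$ and $\|X^k-X^*\|\ge\beta_k$.

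It remains to check (4). Let $X\in\Gamma$ be near $X^*$, and write $\rho=\rho(X)$. Since $\lambda_p$ is small, $p=0$. Hence $u-Ku$ and $z-Kz$ are $O(\rho)$. The images $\operatorname{div}\lambda_p$ and $K^*\lambda_z=-Kz$ are orthogonal, so both are $O(\rho)$. Therefore $u$ and $z$ are $O(\rho)$, and $\lambda_z-\mathbf e_1=O(\rho^\theta)$. The projection $\hat\lambda_p$ of $\lambda_p$ onto $\operatorname{null}(\operatorname{div})$ is small and lies within $O(\rho)$ of $\lambda_p$. Since $(0,0,0;\hat\lambda_p,\mathbf e_1)\in\Sigma$, (4) follows. $\square$

Letting $\theta\to0$, we see that $o(1/k)$ cannot be replaced by $O(k^{-1-\delta})$ with one $\delta>0$ for all fidelities satisfying Assumption 4, even for fixed $N$.

Without Assumption 4, the bound $o(k^{-1/2})$ cannot be improved at all. Slow rotations are the usual source of such lower bounds; see [7]. Here we place infinitely many of them in one plane.

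**Theorem 5.5.** *For every positive sequence $\varepsilon_k\to0$ there is a finite, convex and coercive fidelity such that, in the setting above with $L=1$,*

$$\|z^k-Ku^k\|>\varepsilon_k/\sqrt k\quad\text{for infinitely many }k.$$

*Proof.* Let $\mathcal P$ be the set of convex functions $\psi$ on $\mathbb R^2$ with $|y|-1\le\psi(y)\le3|y|+1$. They are 3-Lipschitz, and $\mathcal P$ is a compact metrizable space under locally uniform convergence. Each iterate of (22) depends continuously on $\psi$. So

$$\mathcal O_m=\{\psi\in\mathcal P:|q^k|>\varepsilon_k/\sqrt k\text{ for some }k\ge m\}$$

is open. By Baire's theorem, it suffices to show that each $\mathcal O_m$ is dense.

By the proof of Theorem 4.1, the points $s^k=(x^k,w^k)$ have nonincreasing step lengths and converge to a point of $\mathcal Z=\{(x,w):(0,w)\in\partial\psi(x,0)\}$. This set is convex, being the product of the primal and dual solution sets.

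Let $\psi\in\mathcal P$. Replace it by $(1-t)\psi+2t|\cdot|$ with small $t>0$. Then every convex function within $t(1+|y|)$ of $\psi$ belongs to $\mathcal P$. This covers the perturbations below when their parameters are small. Choose $(x^*,w^*)\in\mathcal Z$, put $\psi_0=\psi(x^*,0)$, and for small $\eta>0$ let

$$\tilde\psi(x,q)=\min_{|h|\le2\eta}\psi(x+h,q)+2\eta|q|.$$

Let $\tilde s$ be the limit of $s^k$ for $\tilde\psi$. Choose $\hat s=(\hat x,\hat w)\ne\tilde s$ within distance $\eta$ of $(x^*,w^*)$, and fix $0<a<\min\{\eta,|\hat s-\tilde s|\}$. The convex function $\chi(x,q)=\tilde\psi(x,q)-\psi_0-\hat wq$ satisfies

$$\chi(x,q)\ge\eta|q|,\qquad\chi(x,0)=0\quad\text{for }|x-\hat x|\le\eta.$$

So, within distance $\eta$ of $(\hat x,0)$, the map $\operatorname{prox}_\chi$ is the projection onto the $x$-axis.

Rotate $\chi$ about $(\hat x,0)$ by a small angle $\varphi>0$, and call the result $\chi_\varphi$. Put $\psi_\varphi=\chi_\varphi+\psi_0+\hat wq$, which tends to $\tilde\psi$ as $\varphi\to0$. For the iteration with $\psi_\varphi$, let $\zeta_k=(x^k-\hat x)+\mathrm i(w^k-\hat w)$. If $|\zeta_{k-1}|\le a$, then $(x^k,q^k)$ is the projection of $(x^{k-1},w^{k-1}-\hat w)$ onto the rotated axis. This gives

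$$\zeta_k=\cos\varphi\,\exp(-\mathrm i\varphi)\,\zeta_{k-1},\qquad q^k=\tan\varphi\,\operatorname{Re}\zeta_k.\tag{23}$$

Thus $\hat s$ is an isolated point of the convex set $\mathcal Z$ belonging to $\psi_\varphi$. It is therefore the only point, and $\zeta_k\to0$.

At some index, the sequence for $\tilde\psi$ has distance greater than $a$ from $\hat s$ and step length less than $a/2$. By continuity, the same is true for $\psi_\varphi$ when $\varphi$ is small. Since the step lengths do not increase, there is a later index $k_0$ with $a/2\le|\zeta_{k_0}|\le a$. From then on (23) applies.

Choose an integer $n\in[\varphi^{-2},\varphi^{-2}+7/\varphi]$ for which the argument of $\zeta_{k_0+n}$ is within $\varphi$ of a multiple of $2\pi$, and put $k=k_0+n$. As $\varphi\to0$ we have $\cos^{n+1}\varphi\to\exp(-1/2)>1/2$. Hence, for small $\varphi$,

$$q^k\ge\frac a2\tan\varphi\,\cos^{n+1}\varphi\ge\frac{a\varphi}4\ge\frac a{4\sqrt k}.$$

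Here $k\ge\varphi^{-2}$, and $a$ does not depend on $\varphi$. So $\psi_\varphi\in\mathcal O_m$ for all small $\varphi$, which proves density. $\square$

## 6. Conclusion

Under the null space and saddle-point hypotheses of [21], and for fidelities with a subanalytic subdifferential, the augmented Lagrangian method with any fixed number of sweeps has iterates of finite length. Its residual and objective error are $o(1/k)$. The exponents obtained from a Hölder error bound are twice the known ones and are optimal in this class, while for general convex fidelities $o(k^{-1/2})$ is best possible. We do not know whether the logarithmic factor in (21) is needed. The best exponent $\theta$ for the TV-$L^1$ and TV-KL models on a grid of given size also remains to be determined.
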